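# Almost Everywhere Convergence of the Pólya Algorithm for Isotone Optimization with O-minimal Data

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider a set $X$ carrying a partial order $\le$ and a finite, nonzero, complete measure $\mu$. Write $\mathscr M$ for the convex cone of bounded measurable functions $h$ that are isotone, so that $x\le y$ implies $h(x)\le h(y)$. Fix bounded measurable functions $f$ and $w$ with $\inf w>0$. Problem $P_\infty$ is to minimize over $h\in\mathscr M$ the quantity

$$\|f-h\|_w=\operatorname*{ess\,sup}_{X}\,w\,|f-h|. \tag{1.1}$$

For $1<p<\infty$ and a bounded measurable weight $w_p>0$, problem $P_p$ is to minimize

$$\int_X w_p\,|f-h|^p\,d\mu,\qquad h\in\mathscr M. \tag{1.2}$$

Truncation to $[\inf f,\sup f]$ does not increase (1.2). The isotone functions with values in this interval form a closed convex subset of $L_p(w_p\,d\mu)$, since an upper limit of isotone functions is isotone. Thus $P_p$ has a solution $g_p$ with values in this interval, and the solution is unique up to null sets. Problem $P_\infty$ usually has many solutions. The attempt to select one as the limit of $g_p$ is known as the Pólya algorithm.

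Ubhaya [21, Theorem 1] proved that this attempt succeeds when $X$ is finite, $\mu$ is counting measure, and

$$0<\liminf_{p\to\infty}\frac{w_p(x)}{w(x)^p}\le\limsup_{p\to\infty}\frac{w_p(x)}{w(x)^p}<\infty,\qquad x\in X. \tag{1.3}$$

He found the limit to be

$$\max_{U\ni x}\ \min_{L\ni x}\ u_\infty(L\cap U), \tag{1.4}$$

where $U$ runs over upper sets, $L$ runs over lower sets, and $u_\infty(A)$ is the best constant approximation to $f$ on $A$ in the weighted uniform norm.

Here we replace finiteness by definability in an o-minimal structure, a notion recalled below. In Section 2 we prove that $g_p$ converges almost everywhere to a solution of $P_\infty$ when $X$ and its order are definable, $\mu$ is a definable image of Lebesgue measure on a bounded definable set, $f$ and $w$ are uniform limits of definable functions, and $w_p^{1/p}\to w$ uniformly. This includes all finite ordered sets. It also includes all continuous $f$ and $w>0$ on a compact semialgebraic set of positive Lebesgue measure, in any dimension and under any semialgebraic order. Section 3 treats the stability and regularity of the limit. In Section 4 we show that uniform convergence and formula (1.4) both fail in this generality. We also show that, without definability, convergence can fail for a polynomial on a union of three plane convex sets.

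For finite $X$ the limit is now called the strict isotonic regression. Its properties and computation are studied by Stout [20] and by Kyng, Rao and Sachdeva [14]. For the Pólya algorithm on subspaces of $R^n$ see Descloux [8], and for rates of convergence on convex subsets of $R^n$ see [16] and its references. On infinite sets less is known. Darst [4] proved almost everywhere convergence for approximation by functions measurable with respect to a sub-$\sigma$-algebra. Darst and Sahab [7] proved uniform convergence of the monotone approximations to a function on an interval that has one-sided limits everywhere. Darst, Legg and Townsend [6] showed that for bounded measurable functions on an interval even almost everywhere convergence can fail. Monotone approximation on a cube is studied in [5, 12].

On an interval or a cube one can pass to finite problems through step functions, because averaging over the cells of a grid preserves monotonicity. This device is not available for general domains and orders, and we know of no earlier convergence theorem that covers them. In finite dimensions, o-minimality has been used to prove convergence of a path of minimizers by noting that the path is definable [11]. That argument does not apply directly either, since (1.2) ranges over an infinite-dimensional cone and integration does not preserve definability [3].

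We close this section with the facts to be used. An *o-minimal structure* is a collection of subsets of the spaces $R^n$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its members in $R$ are finite unions of points and intervals. A map or relation is definable if its graph is, and a family $(A_t)$ is definable if $\{(t,x):x\in A_t\}$ is. Anything described from definable objects by a first-order formula, such as a supremum or a pointwise limit in a real parameter, is definable.

We fix an o-minimal structure in which $\exp$ is definable. There is one that also contains all bounded subanalytic sets [10], and every o-minimal structure can be enlarged to one containing $\exp$ [19]. Facts (F1)–(F4) below are in [9]. Fact (F5) is the Yomdin–Gromov parametrization theorem in the form proved by Pila and Wilkie [18]; see also [1, Theorem 4.1].

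**(F1)** Definable sets are Borel. A definable map on a subset of $R^d$ is $C^1$ on a definable open set whose complement in the domain has dimension less than $d$, and hence measure zero.

**(F2)** A bounded definable function on $[1,\infty)$ has a limit at $\infty$.

**(F3)** The members of a definable family have a bounded number of connected components. In particular its discrete members have bounded cardinality.

**(F4)** From a definable family of nonempty sets $A_t$ one can select a point of $A_t$ depending definably on $t$.

**(F5)** A bounded definable set of dimension $m$ is the union of the images of finitely many definable $C^1$ maps on $(0,1)^m$ with bounded derivatives.

## 2. Convergence of the $L_p$ Solutions on a Definable Ordered Set

Let $X\subset R^N$ be definable. We call $\mu$ *tame* if it is the completed image of Lebesgue measure on a bounded definable set $\Omega\subset R^d$, $d\ge1$, under a definable map $\Phi:\Omega\to X$. We denote by $\mathscr T=\mathscr T(X)$ the set of uniform limits of bounded definable functions on $X$.

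**Theorem 1.** *Let $X$ and its partial order be definable, and let $\mu$ be tame. Let $f,w\in\mathscr T$ with $\inf w>0$, and suppose that*

$$\lim_{p\to\infty}\ \sup_{x\in X}\big|w_p(x)^{1/p}-w(x)\big|=0. \tag{2.1}$$

*Then there is a solution $g_\infty$ of $P_\infty$ such that $g_p\to g_\infty$ almost everywhere along every sequence $p\to\infty$. The function $g_\infty$ is the same for all weights $w_p$ satisfying (2.1) with the given $w$.*

*Remarks.* (i) If $X$ is finite, every order and every function on it is definable. Counting measure is tame, as one sees by mapping disjoint unit intervals to the points. Condition (1.3) implies (2.1), but not conversely. Since we may take $w_p=w^p$, the limit is still given by (1.4). The weakening of (1.3) is the easy part of the theorem; the substance is the passage to infinite $X$.

(ii) Lebesgue measure with a bounded definable density on a bounded definable set is tame: project the region under the graph of the density. Definable images of tame measures are tame. These include surface measure on a sphere and Gaussian measure on $R^N$.

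(iii) If $X$ is bounded, $\mathscr T$ contains every function continuous on the closure of $X$, by the Weierstrass theorem. On a compact interval, $\mathscr T$ is the class considered in [7]. The weights $w_p$ need not be definable.

(iv) The order need not be closed, and the comparable pairs may form a null set in $X\times X$. The coordinatewise, lexicographic and Lorentz orders are admitted, as is the semidefinite order on symmetric matrices.

*Proof of Theorem 1.* We shall compare $g_p$ with the solution of a penalized problem. That solution is the fixed point of a contraction whose constant does not depend on $p$, so a bounded number of integrations determines it to any given accuracy. This will allow us to use (F2). The argument is divided into seven lemmas.

Put $\psi(x,t)=w_p(x)\operatorname{sgn}(f(x)-t)\,|f(x)-t|^{p-1}$. By convexity, $g\in\mathscr M$ solves $P_p$ if and only if

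$$\int\psi(x,g(x))\,(h(x)-g(x))\,d\mu\le0\qquad\text{for all }h\in\mathscr M. \tag{2.2}$$

The first lemma is a variant of the familiar monotonicity of isotone projections; compare [15]. It requires no definability.

**Lemma 1.** *Let $g,g'$ solve two problems of the form (1.2), possibly with different data, weights and exponents, and let $\psi,\psi'$ be the corresponding functions. If $\varepsilon\ge0$ and $\psi(x,g'(x)+\varepsilon)\le\psi'(x,g'(x))$ for all $x$, then $g\le g'+\varepsilon$ a.e.*

*Proof.* Let $\varphi=(g-g'-\varepsilon)_+$. Both $g-\varphi=\min(g,g'+\varepsilon)$ and $g'+\varphi=\max(g',g-\varepsilon)$ lie in $\mathscr M$. Hence (2.2) gives

$$\int\psi(x,g)\,\varphi\,d\mu\ \ge\ 0\ \ge\ \int\psi'(x,g')\,\varphi\,d\mu .$$

Where $\varphi>0$ we have $\psi(x,g)<\psi(x,g'+\varepsilon)\le\psi'(x,g')$. So $\varphi=0$ a.e. ∎

We now make two reductions. By translating and rescaling $f$ and rescaling the weights, assume

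$$0\le f\le1,\qquad 0<w_0\le w\le1.$$

For each integer $q\ge1$ let $h_q:X\to[0,1]$ minimize $\int w^q|f-h|^{q+1}d\mu$ over $\mathscr M$. If $q=\lfloor p\rfloor$, then (2.1) gives

$$\operatorname{sgn}(s)\big(w_p(x)|s|^{p-1}\big)^{1/q}\longrightarrow w(x)s$$

uniformly for $x\in X$ and $|s|\le2$. Given $0<\varepsilon\le1$, the error is eventually at most $w_0\varepsilon$, while $w(x)s-w(x)(s-\varepsilon)\ge w_0\varepsilon$. Taking signed $q$th roots, we see that Lemma 1 then applies to $g_p$ and $h_q$ in both orders. Thus

$$\operatorname{ess\,sup}|g_p-h_{\lfloor p\rfloor}|\to0. \tag{2.3}$$

The main task is therefore to show that $h_q$ converges a.e.

Next, pull $f$, $w$ and the order back to $\Omega$ by $\Phi$. The resulting relation on $\Omega$ is definable, reflexive and transitive. If $h$ is bounded, measurable and isotone on $\Omega$, then $h=H\circ\Phi$, where

$$H(x)=\sup\big(\{h(z):\Phi(z)\le x\}\cup\{\inf h\}\big)$$

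is bounded and isotone on $X$. To see that $H$ is measurable, use Lusin's theorem to find compact sets $K_n$ covering almost all of $\Omega$, on each of which $h$ and $\Phi$ are continuous. The set $\bigcup\Phi(K_n)$ has full measure, and it meets $\{H\ge t\}$ in the Borel set $\bigcup\Phi(K_n\cap\{h\ge t\})$. It follows that $h_q\circ\Phi$ solves the corresponding problem on $\Omega$.

After an affine change of variables we may thus assume, through the end of Lemma 7, that *$X\subset(0,1)^d$, that $\mu$ is Lebesgue measure, and that $\le$ is a definable reflexive and transitive relation.* Distances are taken in the maximum norm.

Call a uniformly bounded sequence $(u_q)$ of Borel functions on a definable set $Y$ *nearly definable* if, for each $\varepsilon>0$, there is a bounded definable $G$ on $[1,\infty)\times Y$ such that

$$\sup_{y\in Y}|u_q(y)-G(q,y)|\le\varepsilon\qquad\text{for all large }q.$$

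Constant sequences from $\mathscr T(Y)$ are nearly definable. The property is preserved by definable substitutions in $y$ and by limits that are uniform in $(q,y)$. By polynomial approximation, a continuous function of finitely many nearly definable sequences is nearly definable. Finally, (F2) shows that

$$\text{a nearly definable sequence converges at every point to a function in }\mathscr T(Y). \tag{2.4}$$

The next lemma is an elementary form of Laplace's principle. For a related treatment of orders of magnitude of definable volumes see [17].

**Lemma 2.** *If $H:T\times(0,1)^k\to[0,B]$ is definable, then the sequence*

$$u_q(t)=\Big(\int_{(0,1)^k}H(t,s)^q\,ds\Big)^{1/q}$$

*is nearly definable on $T$.*

*Proof.* For $k=0$ there is no integration and nothing to prove. Let $k=1$. By (F3), the set $\{s:H(t,s)>v\}$ consists of boundedly many points and intervals, whose endpoints are definable in $(t,v)$. So its length $\ell(t,v)$ is definable, and so is

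$$G(q,t)=\sup_{v>0}v\,\ell(t,v)^{1/q}.$$

Chebyshev's inequality gives $G\le u_q\le B$. For $0<\varepsilon<B$,

$$u_q(t)^q=\int_0^Bqv^{q-1}\ell(t,v)\,dv\le\varepsilon^q+q\log(B/\varepsilon)\,G(q,t)^q.$$

Hence $u_q\le\varepsilon+(q\log(B/\varepsilon))^{1/q}G$, and $u_q-G(q,\cdot)\to0$ uniformly.

For $k>1$, approximate the $L_q$ norm in the last variable within $\varepsilon$ by a definable $G(q,t,s')\in[0,B]$, where $s'\in(0,1)^{k-1}$. By Minkowski's inequality, $u_q(t)$ is within $\varepsilon$ of the $L_q$ norm of $G(q,t,\cdot)$ for large $q$. Apply the induction hypothesis to $G$ with parameter set $[1,\infty)\times T$, and set the additional parameter equal to $q$. ∎

We next put a measure on the comparable pairs. The set $\{(x,y):x\le y\}$ is bounded and definable. It contains the diagonal, so its dimension $m$ is at least $d$. By (F5) there are a finite union $Q\subset(0,1)^m$ of disjoint open cubes and definable $C^1$ maps $\xi,\eta:Q\to X$ such that

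$$\{(x,y):x\le y\}=\{(\xi(z),\eta(z)):z\in Q\},$$

and such that $\xi,\eta$ have a Lipschitz constant $\Lambda>0$ on each cube.

Let $I$ range over the $d$-element subsets of $\{1,\dots,m\}$. Define the bounded function $J_\xi=\max_I|\det(\partial\xi/\partial z_I)|$, and define $J_\eta$ likewise. Let $\pi$ be the measure on $Q$ given by

$$d\pi=c_0\,J_\xi J_\eta\,dz.$$

**Lemma 3.** *If $c_0>0$ is small enough, there is a positive linear operator $A_1$, from bounded Borel functions on $Q$ to bounded Borel functions on $X$, with the following properties.*

(i) *For bounded Borel $F$ on $Q$ and $\varphi$ on $X$,*

$$A_11\le1,\qquad A_1((\varphi\circ\xi)F)=\varphi\,A_1F,\qquad\int A_1F\,d\mu=\int F\,d\pi.$$

(ii) *If $F_q\ge0$ is nearly definable on $Q$, then $(A_1(F_q^{\,q}))^{1/q}$ is nearly definable on $X$.*

*There is an operator $A_2$ with the same properties relative to $\eta$.*

*Proof.* Partition $\{J_\xi>0\}$ into definable sets $Q_I$ according to the first $I$ that attains the maximum. On $Q_I$ the map $\Psi_I(z)=(\xi(z),z_{I^c})$ has Jacobian $\pm J_\xi\ne0$, so its fibers in $Q_I$ are discrete. By (F3), the sets

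$$Z(x,s)=\bigcup_I\{z\in Q_I:\Psi_I(z)=(x,s)\}$$

have at most $n_0$ elements, for some $n_0$. Their elements can be listed definably in lexicographic order. Take $c_0n_0\sup J_\eta\le1$ and put

$$A_1F(x)=c_0\int_{(0,1)^{m-d}}\ \sum_{z\in Z(x,s)}F(z)J_\eta(z)\,ds.$$

The first two assertions of (i) are immediate. The third is the area formula for the maps $\Psi_I$.

For (ii), approximate $F_q$ within $\varepsilon$ by a bounded definable $G(q,\cdot)\ge0$. By Minkowski's inequality and $A_11\le1$, this changes $(A_1(F_q^{\,q}))^{1/q}$ by at most $\varepsilon$. The new quantity is the $L_q$ norm in $s$ of the bounded definable function

$$H(q,x,s)=\Big(c_0\sum_{z\in Z(x,s)}G(q,z)^qJ_\eta(z)\Big)^{1/q}.$$

Now use Lemma 2 with $T=[1,\infty)\times X$. The construction of $A_2$ is the same, with $c_0$ decreased if necessary. ∎

By (i), $\pi(Q)\le1$, and the preimage under $\xi$ of a $\mu$-null set is $\pi$-null. Hence the identity $\int\varphi\,A_1F\,d\mu=\int(\varphi\circ\xi)F\,d\pi$ holds for every bounded Lebesgue measurable $\varphi$. The same is true of $A_2$ and $\eta$.

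The two estimates that follow are of a standard kind [22], and we include their short proofs. Write $Y^{(r)}=Y+[-r,r]^d$, and let $|Y|$ denote Lebesgue measure.

**Lemma 4.** *The following bounds hold for $0<r\le1$, with constants independent of $r$ and $t$.*

(i) *If $(Y_t)$ is a definable family of subsets of $X$, then $|Y_t^{(r)}\setminus Y_t|\le Cr$.*

(ii) *The set $W_r=\xi(\{J_\xi\le r\})\cup\eta(\{J_\eta\le r\})$ satisfies $|W_r|\le Cr$.*

*Proof.* (i) Thicken $Y_t$ by $[-r,r]$ in one coordinate direction at a time. The intermediate sets form definable families in $[-1,2]^d$. By (F3) they meet each line parallel to an axis in at most $n_1$ components, for some $n_1$. By Fubini's theorem each step adds measure at most $2rn_13^{d-1}$.

(ii) It is enough to treat $\xi$. By (F4), choose for each $x\in\xi(\{J_\xi\le r\})$ a point $\zeta_r(x)$, definably in $(r,x)$, with $\xi(\zeta_r(x))=x$ and $J_\xi(\zeta_r(x))\le r$. Let $O_r$ be the set of points near which $\zeta_r$ is defined and $C^1$. It has full measure in the domain of $\zeta_r$, by (F1). On $O_r$ the chain rule and the Cauchy–Binet formula give

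$$1\le r\sum_I|\det D(\zeta_r)_I|.$$

By the area formula, $\int_{O_r}|\det D(\zeta_r)_I|$ is the integral over $y\in(0,1)^d$ of the number of nondegenerate solutions of $(\zeta_r)_I(x)=y$. These solutions are isolated, so by (F3) their number is bounded independently of $r$ and $y$. Integrating the inequality proves (ii). ∎

We can now convert a small set of exceptional pairs into a small set of exceptional points.

**Lemma 5.** *Let $(u_q)$ and $(v_q)$ be nearly definable on $X$. Let $\delta>0$ and $0<\kappa<1$, and suppose that*

$$\pi\{u_q\circ\xi-v_q\circ\eta>\delta/2\}\le\kappa^{(m+3)q}\qquad\text{for all }q. \tag{2.5}$$

*Then for large $q$ there are Borel sets $E_q\subset X$ with $\mu(E_q)=O(\kappa^q)$ such that $u_q(x)-v_q(y)\le\delta$ whenever $x\le y$ and $x,y\notin E_q$.*

*Proof.* Approximate both sequences within $\delta/12$ by bounded definable functions, and cut the ranges of these functions into intervals of length at most $\delta/12$. This gives finitely many definable families $Y_{j,q}$ that partition $X$ for each $q$. For large $q$, both $u_q$ and $v_q$ oscillate by at most $\delta/4$ on each part. Put $r=\kappa^q$ and

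$$E_q=X\cap\Big(W_r^{(r)}\cup\bigcup_j\big(Y_{j,q}^{(r)}\setminus Y_{j,q}\big)\Big).$$

Lemma 4 gives $\mu(E_q)=O(r)$.

Suppose that $x\le y$ lie outside $E_q$ and that $u_q(x)-v_q(y)>\delta$. Write $(x,y)=(\xi(z),\eta(z))$. Let $z'$ lie in the same cube as $z$, at distance at most $r/\Lambda$ from it. Then $\xi(z')$ is within $r$ of $x$, so it lies in the same part as $x$ and outside $W_r$. The same holds for $\eta(z')$ and $y$. Consequently

$$u_q(\xi(z'))-v_q(\eta(z'))>\delta/2,\qquad J_\xi(z')J_\eta(z')>r^2.$$

For large $q$ these points $z'$ fill a volume of at least $(r/\Lambda)^m$. The left side of (2.5) is then at least $c_0\Lambda^{-m}r^{m+2}$. This exceeds $r^{m+3}$ for large $q$, a contradiction. ∎

We turn to the penalized problem. Put $c=f\circ\xi-f\circ\eta$. The functions $\alpha_q$ and $\beta_q$ below will stand in for $(f-h_q)_+$ and $(h_q-f)_+$. Their construction is modeled on the scaling algorithm for entropic unbalanced transport of Chizat, Peyré, Schmitzer and Vialard [2]. The idea that boundedly many local steps suffice for a coarse solution of a covering problem comes from distributed computing [13].

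**Lemma 6.** *Let $\lambda>0$ satisfy $e^{-\lambda}\le w_0$. There are nearly definable sequences $\alpha_q,\beta_q:X\to[0,2]$ such that*

$$(w\alpha_q)^q=A_1\gamma_q,\qquad(w\beta_q)^q=A_2\gamma_q,\qquad\text{where }\ \gamma_q=e^{q\lambda(c-\alpha_q\circ\xi-\beta_q\circ\eta)}. \tag{2.6}$$

*Proof.* Let $\vartheta$ be the inverse of $t\mapsto te^{\lambda t}$ on $[0,\infty)$. For Borel $\alpha,\beta:X\to[0,2]$ define

$$T_1\beta=\vartheta\Big(w^{-1}\big(A_1e^{q\lambda(c-\beta\circ\eta)}\big)^{1/q}\Big),\qquad T_2\alpha=\vartheta\Big(w^{-1}\big(A_2e^{q\lambda(c-\alpha\circ\xi)}\big)^{1/q}\Big).$$

By Lemma 3(i), equations (2.6) say that $(\alpha_q,\beta_q)$ is fixed by the map $(\alpha,\beta)\mapsto(T_1\beta,T_2\alpha)$. Since $c\le1$, the arguments of $\vartheta$ are at most $e^\lambda/w_0\le e^{2\lambda}$. So $T_1\beta$ and $T_2\alpha$ take values in $[0,2]$.

Let $\sup|\beta-\beta'|=t$. The corresponding arguments of $\vartheta$ differ by a factor of at most $e^{\lambda t}$. If $s=T_1\beta(x)$ exceeds $s'=T_1\beta'(x)$, then $s'>0$ and

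$$\lambda t\ \ge\ \log(s/s')+\lambda(s-s')\ \ge\ (\tfrac12+\lambda)(s-s'),$$

because $s\le2$. The same holds for $T_2$. The map is therefore a contraction in the supremum metric, with constant $2\lambda/(2\lambda+1)$ independent of $q$. Its iterates from $(0,0)$ converge to the fixed point uniformly in $(q,x)$. By Lemma 3(ii) and induction, each iterate is nearly definable as a sequence in $q$. Hence so is the limit. ∎

**Lemma 7.** *For each $0<\varepsilon<1$ and each sufficiently large fixed $\lambda$,*

$$\mu\{|h_q-(f-\alpha_q+\beta_q)|>4\varepsilon\}=O(2^{-q})\qquad(q\to\infty).$$

*Proof.* Put $\kappa=\varepsilon w_0$. Choose an integer $k\ge1$ with $2(1-\varepsilon/2)^k\le\kappa$, and put $\delta=\varepsilon/(2k)$. Take any $\lambda$ with

$$2e^{-\lambda\delta/2}\le\kappa^{m+3}. \tag{2.7}$$

Then $e^{-\lambda}\le w_0$ and $e^{-2\lambda\delta}\le\kappa$. We omit the index $q$ from $\alpha,\beta,\gamma$ and write

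$$a=(f-h_q)_+,\qquad b=(h_q-f)_+,\qquad\sigma=\alpha-a,\qquad\tau=b-\beta.$$

*Step 1: an optimality condition.* Call a pair $(a',b')$ of bounded measurable functions *feasible* if

$$f(x)-f(y)\le a'(x)+b'(y)\qquad\text{whenever }x\le y.$$

The pair $(a,b)$ is feasible, since $f-a\le h_q\le f+b$. Given any feasible pair, choose a Borel set $X_0$ of full measure on which $a'$ is Borel, and let

$$H(y)=\sup\big(\{f(x)-a'(x):x\in X_0,\ x\le y\}\cup\{\inf(f-a')\}\big).$$

By transitivity $H$ is isotone. It is measurable because projections of Borel sets are Lebesgue measurable. On $X_0$ we have $f-a'\le H\le f+b'$. Therefore

$$\int w^q\big((a'_+)^{q+1}+(b'_+)^{q+1}\big)d\mu\ \ge\int w^q|f-H|^{q+1}d\mu\ \ge\int w^q\big(a^{q+1}+b^{q+1}\big)d\mu.$$

The feasible pairs form a convex set. Differentiating along the segment from $(a,b)$ to $(a',b')$ gives

$$\int(wb)^q(b-b')\,d\mu\le\int(wa)^q(a'-a)\,d\mu. \tag{2.8}$$

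*Step 2: approximate feasibility of $(\alpha,\beta)$.* By (2.6), $\int\gamma\,d\pi=\int(w\alpha)^qd\mu\le2^q$. Markov's inequality and (2.7) give (2.5) for $u_q=f-\alpha$ and $v_q=f+\beta$. For large $q$, Lemma 5 supplies a set $E$ with $\mu(E)=O(\kappa^q)$ such that

$$f(x)-f(y)\le\alpha(x)+\beta(y)+\delta\qquad(x\le y;\ x,y\notin E).$$

Together with the feasibility of $(a,b)$, this yields for the same pairs

$$a(x)+b(y)-f(x)+f(y)\ \ge\ \big(\tau(y)-\sigma(x)-\delta\big)_+. \tag{2.9}$$

*Step 3: two inequalities between level sets.* Fix a real $s$, and let $\omega(t)=\min\{\delta,(t-s+\delta)_+\}$. Define

$$(a',b')=\begin{cases}(a+\omega(\sigma+\delta),\ b-\omega(\tau))&\text{on }X\setminus E,\\ (a+\delta,\ b)&\text{on }E.\end{cases}$$

This pair is feasible. For $x\le y$ with $x\in E$ or $y\in E$, the required inequality follows from $0\le\omega\le\delta$. For the other pairs it follows from (2.9), since $\omega(t)-\omega(t')\le(t-t')_+$.

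Now $\omega(\tau)=\delta$ where $\tau>s$, and $\omega(\sigma+\delta)=0$ where $\sigma\le s-2\delta$. Since $wa\le1$ and $wb\le1$, inequality (2.8) gives

$$\int_{\{\tau>s\}}(wb)^qd\mu\le\int_{\{\sigma>s-2\delta\}}(wa)^qd\mu+2\mu(E). \tag{2.10}$$

For the second inequality, feasibility of $(a,b)$ gives $c-\alpha\circ\xi-\beta\circ\eta\le\tau\circ\eta-\sigma\circ\xi$. Thus $\gamma\le e^{-2q\lambda\delta}\le\kappa^q$ wherever $\sigma\circ\xi>s$ and $\tau\circ\eta\le s-2\delta$. Using both equations in (2.6), we obtain

$$\begin{aligned}\int_{\{\sigma>s\}}(w\alpha)^qd\mu&=\int_{\{\sigma\circ\xi>s\}}\gamma\,d\pi\ \le\int_{\{\tau\circ\eta>s-2\delta\}}\gamma\,d\pi+\kappa^q\\&=\int_{\{\tau>s-2\delta\}}(w\beta)^qd\mu+\kappa^q.\end{aligned} \tag{2.11}$$

*Step 4: iteration.* Let

$$S(s)=\int_{\{\sigma>s\}}(w\alpha)^qd\mu+\int_{\{\tau>s\}}(wb)^qd\mu\ \le\ 2^{q+1}.$$

Where $\sigma>\varepsilon$ we have $a<\alpha-\varepsilon\le(1-\varepsilon/2)\alpha$. Similarly $\beta\le(1-\varepsilon/2)b$ where $\tau>\varepsilon$. Adding (2.10) and (2.11) therefore gives

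$$S(s)\le(1-\varepsilon/2)^qS(s-2\delta)+O(\kappa^q)\qquad\text{if }s-2\delta\ge\varepsilon.$$

Apply this $k$ times, starting from $s=2\varepsilon$. By the choice of $k$,

$$S(2\varepsilon)\le2^{q+1}(1-\varepsilon/2)^{kq}+O(\kappa^q)=O(\kappa^q).$$

Both integrands in $S(2\varepsilon)$ are at least $(2\varepsilon w_0)^q=(2\kappa)^q$ on their domains of integration. Hence the sets $\{\alpha-a>2\varepsilon\}$ and $\{b-\beta>2\varepsilon\}$ have measure $O(2^{-q})$.

Finally, reverse the order, replace $f$ by $1-f$, and interchange $(\xi,A_1)$ with $(\eta,A_2)$. This leaves $c$ and $\pi$ unchanged, and it interchanges $a$ with $b$ and $\alpha$ with $\beta$. So $\{\beta-b>2\varepsilon\}$ and $\{a-\alpha>2\varepsilon\}$ also have measure $O(2^{-q})$. Since $h_q=f-a+b$, the lemma follows. ∎

We can now finish the proof of Theorem 1. By Lemma 6 and (2.4), the sequence $f-\alpha_q+\beta_q$ converges everywhere to a function $F_\lambda\in\mathscr T$. Lemma 7 and the Borel–Cantelli lemma give, for $\lambda$ large in terms of $\varepsilon$,

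$$\limsup_{q\to\infty}|h_q-F_\lambda|\le4\varepsilon\qquad\text{a.e.} \tag{2.12}$$

Thus $\limsup h_q-\liminf h_q\le8\varepsilon$ a.e. Letting $\varepsilon\to0$ through a sequence shows that $h_q$ converges a.e.

Return to the original space $X$, and put $g_\infty=\limsup h_q\in\mathscr M$. This function does not involve the weights $w_p$. By (2.3), it is the a.e. limit of $g_p$ along every sequence $p\to\infty$. For any $h\in\mathscr M$,

$$\int(w|f-h_q|)^{q+1}d\mu\le\int w^q|f-h_q|^{q+1}d\mu\le\int w^q|f-h|^{q+1}d\mu\le\frac{\mu(X)}{w_0}\|f-h\|_w^{q+1}.$$

If $t>\|f-h\|_w$, it follows that $\mu\{w|f-h_q|>t\}\to0$, and so $w|f-g_\infty|\le t$ a.e. Hence $g_\infty$ solves $P_\infty$. This proves Theorem 1. ∎

## 3. Stability and Regularity of the Limit

The limit depends on $f$ in a monotone and nonexpansive way. For orders given by solid cones on open sets, the exceptional set in Theorem 1 can also be described more closely.

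**Theorem 2.** *Assume the hypotheses of Theorem 1.*

(i) *Let $g'_\infty$ be the limit belonging to $f'\in\mathscr T$ and the same $w$. If $f\le f'$, then $g_\infty\le g'_\infty$ a.e. In all cases,*

$$\operatorname{ess\,sup}|g_\infty-g'_\infty|\le\sup|f-f'|.$$

(ii) *If $X\subset R^d$ is bounded and open and $\mu$ is Lebesgue measure, then $g_\infty$ agrees a.e. with a function $G\in\mathscr T$.*

(iii) *Suppose, in addition to the assumptions in (ii), that $x\le y$ means $y-x\in K$, where $K$ is a definable pointed convex cone with nonempty interior. Then $\lim_{p\to\infty}g_p(x)=G(x)$ for every $x$ outside a countable union of definable sets of dimension less than $d$. This holds whichever solutions $g_p\in\mathscr M$ are chosen.*

*Proof.* (i) If $f\le f'+\varepsilon$ with $\varepsilon\ge0$, Lemma 1 gives

$$g_p\le g'_p+\varepsilon\qquad\text{a.e.} \tag{3.1}$$

Let $p\to\infty$ through the integers. For the second assertion, also interchange $f$ and $f'$.

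(ii) In the proof of Theorem 1 we may take $\Omega=X$ and let $\Phi$ be the identity. By (2.12) there are $G_n\in\mathscr T$ with $|g_\infty-G_n|\le2^{-n-1}$ a.e. Let $D_n$ be $G_{n+1}-G_n$ truncated to $[-2^{-n},2^{-n}]$. Then $G=G_1+\sum_{n\ge1}D_n$ belongs to $\mathscr T$ and equals $g_\infty$ a.e.

(iii) By (F1), $G$ is continuous outside a countable union of the stated kind. Let $x$ be a point of continuity and let $p_n\to\infty$. Every neighborhood of $x$ meets both $X\cap(x-K)$ and $X\cap(x+K)$ in sets of positive measure. So there are points $x'\le x\le x''$, arbitrarily near $x$, at which $g_{p_n}$ converges to $G$. Since $g_{p_n}(x')\le g_{p_n}(x)\le g_{p_n}(x'')$, we get $g_{p_n}(x)\to G(x)$. ∎

*Remark.* For finite $X$, the monotonicity in (i) is in [20]. For $w=1$, Ubhaya [21, Theorem 2] obtained the norm inequality for a different solution of $P_\infty$.

## 4. Sharpness of the Hypotheses and of the Conclusion

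We show in turn that (2.1) is the right condition on the weights, that the conclusions known for finite sets do not all survive, and that some restriction on the shape of $X$ is needed.

**Theorem 3.**

(A) *Let $X$ be finite with connected comparability graph, and let $\mu$ be counting measure. Suppose that the functions $w_p^{1/p}$ lie between two positive constants. Then $g_p$ converges for every $f$ if and only if there are numbers $c_p>0$ such that the weights $c_pw_p$ satisfy (2.1) for some $w>0$.*

*In (B) and (C), the set $X\subset R^2$ carries the coordinatewise order and Lebesgue measure, and $w_p=w=1$.*

(B) *There are a union $X$ of a triangle and two squares, and a continuous semialgebraic $f$ on $X$, for which $\operatorname{ess\,sup}|g_p-g_\infty|$ does not tend to zero. On one of the squares, $g_\infty$ differs from (1.4), read with supremum and infimum.*

(C) *There are a union $X$ of three disjoint compact convex sets and a polynomial $f$ for which the sequence $g_2,g_3,\dots$ diverges on a set of positive measure.*

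*Proof.* (A) Sufficiency follows from Theorem 1, since the factors $c_p$ do not affect $g_p$.

For necessity, let $y$ cover $x$. Put $f(x)=1$ and $f(y)=0$. Let $f=2$ at the other points above $x$, and let $f=-1$ elsewhere. Under the single constraint $h(x)\le h(y)$, the minimizer of (1.2) equals $f$ off $\{x,y\}$. On $\{x,y\}$ it equals $\rho_p/(1+\rho_p)$, where

$$\rho_p=(w_p(x)/w_p(y))^{1/(p-1)}.$$

This function is isotone, so it is $g_p$. By the assumed bounds, convergence of $g_p$ forces $(w_p(x)/w_p(y))^{1/p}$ to have a finite positive limit. Any two points are joined by a path of covering pairs. So we may take $c_p=1/w_p(x_0)$ for a fixed $x_0\in X$.

For (B) and (C) we solve a family of problems explicitly. Let $\chi$ be an increasing homeomorphism of $[0,1]$ with inverse $\varphi$. Let $X$ be the union of

$$X_1=\{(s,r):0\le r\le1,\ \chi(r)\le s\le1\},\qquad X_2=[0,1]\times[4,5],\qquad X_3=[-2,-1]\times[2,3].$$

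Let $f$ equal $2,0,1$ on $X_1,X_2,X_3$ respectively. All of $X_3$ lies below all of $X_2$, and no point of $X_3$ is comparable with a point of $X_1$. The vertical section of $X_1$ at $s$ has length $\varphi(s)$.

Write $q=p-1$. By monotonicity there is a unique $z=z_p\in(0,1)$ with

$$(1-z)^q=\int_0^1e(s)\,ds,\qquad\text{where }\ e(s)=\big(z^q-\varphi(s)(2-z)^q\big)_+. \tag{4.1}$$

Put

$$t(s)=\max\Big\{z,\ \frac{2\varphi(s)^{1/q}}{1+\varphi(s)^{1/q}}\Big\}.$$

Then $t$ is nondecreasing, $t(0)=z$, and $e=t^q-\varphi\,(2-t)^q$. Moreover $t=z$ wherever $e>0$. Let $g=z$ on $X_3$, and let $g(s,r)=t(s)$ on $X_1\cup X_2$. This function is isotone.

For $h\in\mathscr M$ put $H(s)=h(s,4)$. We have $h(s,r)\le H(s)$ on $X_1$, $h(s,r)\ge H(s)$ on $X_2$, and $h\le H(0)$ on $X_3$. Hence

$$\int\psi(x,g)\,h\,d\mu\le(1-z)^qH(0)-\int_0^1eH\,ds=\int_0^1e(s)\big(H(0)-H(s)\big)ds\le0.$$

Equality holds throughout when $h=g$. By (2.2), $g=g_p$.

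Let $\theta=z/(2-z)$. The function $e(s)/z^q$ is at most $1$ and vanishes for $s\ge\chi(\theta^q)$. It is at least $1/2$ for $s\le\chi(\theta^q/2)$. So (4.1) gives

$$\tfrac12\chi(\theta^q/2)\le\Big(\frac{1-z}{z}\Big)^q\le\chi(\theta^q). \tag{4.2}$$

(B) Take $\chi(r)=r$. By (4.2), $(1-z_p)(2-z_p)/z_p^2\to1$, so $z_p\to2/3$. Thus $g_\infty=2/3$ a.e. on $X_3$, and $g_\infty=1$ a.e. on $X_1\cup X_2$. For every $p$, however, $g_p=z_p$ on a subset of $X_2$ of positive measure. Hence $\operatorname{ess\,sup}|g_p-g_\infty|\ge1-z_p\to1/3$.

Now let $x\in X_3$ and take $U=X$ in (1.4). If a lower set $L\ni x$ misses $X_2$, then $f\ge1$ on $L$. If it meets $X_2$, it also meets $X_1$, and then $u_\infty(L)=1$. So the value of (1.4) at $x$ is at least $1$.

(C) Take $\chi(0)=0$ and $\chi(e^{-v})=e^{-k(v)}$ for $v\ge0$, where

$$k(v)=v\big(4+\sin\log(1+v)\big).$$

Differentiation gives $2\le k'\le6$ and $|k''|\le2$. Hence $\chi$ is increasing, and

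$$\chi''(e^{-v})=\big(k'(k'-1)-k''\big)e^{2v-k(v)}\ge0.$$

Thus $X_1$ is convex. Since $k'\le6$, we also have $\chi(r/2)\ge2^{-6}\chi(r)$. With $v_p=\log((2-z_p)/z_p)>0$, the inequalities (4.2) become

$$\log\frac{z_p}{1-z_p}=v_p\big(4+\sin\log(1+qv_p)\big)+O(1/q). \tag{4.3}$$

Suppose that $z_p$ converges along the integers. Its limit is not $0$, since the right side of (4.3) is bounded below. Its limit is not $1$, since the right side would then tend to $0$ and the left side to $+\infty$. So $v_p\to v$ for some $v\in(0,\infty)$. Equation (4.3) now forces $\sin(\log q+\log v)$ to converge as $q\to\infty$ through the integers, which is false. Therefore, along the integers,

$$\Delta=\limsup z_p-\liminf z_p>0.$$

Since $f$ is continuous on the compact set $X$, there is a polynomial $f'$ with $\sup_X|f-f'|\le\Delta/3$. Inequality (3.1) uses only Lemma 1, so it applies here and gives $|g_p-g'_p|\le\Delta/3$ a.e. It follows that $\limsup g'_p-\liminf g'_p\ge\Delta/3$ a.e. on $X_3$. This proves Theorem 3. ∎

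*Remark.* In (B), the constant function $1$ has the same error as $g_\infty$ almost everywhere on $X_1\cup X_2$, and a strictly smaller error on $X_3$. Thus the limit in Theorem 1 need not be a strict approximation in the sense familiar from finite sets. By (4.2), its value on $X_3$ is determined by how fast $X_1$ narrows at the origin.
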